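# A short proof of the oscillation bound for the generalization performance of extreme learning machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Ji proved an oscillation bound for the generalization performance of Extreme Learning Machine (ELM) by combining Rademacher complexity estimates with concentration of the random ELM kernel. This paper gives a short, self-contained proof that needs neither. After the target is appended to the hidden layer output with suitable weights, all generalization gaps become values of a single quadratic form. The matrix of that form is controlled by convexity and one use of Markov's inequality. The resulting estimate is two-sided, holds for every choice of hidden nodes, and is smaller than the last term of the original bound alone. The original theorem follows with its constants unchanged.

*Keywords:* Extreme learning machine; Oscillation bound; Generalization performance; Second moment matrix; Infinite hidden nodes

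## 1. Introduction

Extreme Learning Machine [1] trains a network with one hidden layer by drawing the hidden parameters at random and fitting only the output weights. Huang et al. [2] asked how much its generalization performance can oscillate, and why it depends so little on the number of hidden nodes.

Wang, Wang and Ji [3, Theorem 2] answered with a risk bound that holds uniformly over output weights of bounded norm. Their proof imports four results from [4]: a Rademacher risk bound, a contraction estimate, a complexity bound for kernel classes, and Hoeffding's inequality for the random kernel. This paper proves the same theorem from first principles.

The argument builds on known ideas. Bach [5, Section 4.4] bounds the uniform deviation of the quadratic loss by expanding it into three empirical moments. Shawe-Taylor et al. [6] treat squared projections as linear functions of rank-one matrices, and Rosasco et al. [7] control empirical second moments by concentration in Hilbert space. Appending the target to the feature vector is a standard device in least squares. The concentration inequality used here is due to Pinelis [8], and it is proved in full below. The contribution is the observation that a balanced augmentation reduces the entire theorem to one such estimate, with a constant small enough to make the kernel analysis unnecessary.

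Section 2 recalls the model. Section 3 contains the proof, its consequences and a comparison with earlier arguments. Section 4 evaluates the bounds numerically, and Section 5 concludes.

## 2. Extreme learning machine

Let $G(\mathbf x,\mathbf w,b)$ be a measurable activation function with values in $[-1,1]$. Hidden parameters $\theta^L=\{(\mathbf w_j,b_j)\}_{j=1}^L$ determine the feature vector

$$\boldsymbol\phi(\mathbf x)=[G(\mathbf x,\mathbf w_1,b_1),\ldots,G(\mathbf x,\mathbf w_L,b_L)]^T,\qquad \mathbf x\in\mathbf R^n .$$

Its Euclidean norm satisfies $\|\boldsymbol\phi(\mathbf x)\|^2\le L$. For a constant $C>0$, regularized ELM selects its output function from

$$F_C(\theta^L)=\left\{\mathbf x\mapsto \frac1L\boldsymbol\phi(\mathbf x)^T\boldsymbol\beta\ :\ \boldsymbol\beta\in\mathbf R^L,\ \|\boldsymbol\beta\|^2\le C^2L\right\}.$$

This is the class of [3], with its normalized inner product written out. The selection rule plays no role below, because the bounds hold for the whole class simultaneously.

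## 3. The proof of the oscillation bound and its analysis

### 3.1. The oscillation bound

The setting is that of [3]. The training data $\mathbf Z^l=\{(\mathbf X_i,Y_i)\}_{i=1}^l$ are independent copies of $(\mathbf X,Y)\sim\mu_{\mathbf Z}$, where $|Y|\le D$ for a constant $D>0$. The random hidden parameters $\boldsymbol\Theta^L$ are $L$ independent copies of $(\mathbf W,B)\sim\mu_{\boldsymbol\Theta}$, drawn independently of the data.

#### 3.1.1. Notations

Put $Q=C+D$. The risk and the empirical risk of $f$ are

$$E_{\mu_{\mathbf Z}}(f)=E[(f(\mathbf X)-Y)^2],\qquad \hat E_{\mathbf Z^l}(f)=\frac1l\sum_{i=1}^l(f(\mathbf X_i)-Y_i)^2 .$$

Both are continuous in $\boldsymbol\beta$. The events below that concern all $f$ are therefore determined by countably many $\boldsymbol\beta$ and are measurable.

The following two quantities are needed only to state the original bound:

$$\kappa(\mathbf x,\mathbf x')=E[G(\mathbf x,\mathbf W,B)G(\mathbf x',\mathbf W,B)],\qquad \hat\kappa(\mathbf X^l)=\frac1l\sum_{i=1}^l\kappa(\mathbf X_i,\mathbf X_i)\ge0 .$$

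Square matrices of a given size form a Euclidean space with inner product $\langle\mathbf A,\mathbf A'\rangle_F=\sum_{j,k}A_{jk}A'_{jk}$ and norm $\|\cdot\|_F$. For a vector $\mathbf v$, we have $\langle\mathbf A,\mathbf v\mathbf v^T\rangle_F=\mathbf v^T\mathbf A\mathbf v$ and $\|\mathbf v\mathbf v^T\|_F=\|\mathbf v\|^2$.

#### 3.1.2. Lemma

Only one lemma is needed. The use of $\cosh$ in its proof comes from Pinelis [8], and the chord bound goes back to Hoeffding [9]. Juškevičius and Šileikis [10, Lemma 6] prove step (1) by a chord argument for a larger class of functions. For $\cosh$, the required convexity can be read off from the power series.

**Lemma 1** (a special case of Pinelis [8, Theorem 3.5]). *Let $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_l$ be independent random vectors in a Euclidean space with $E\boldsymbol\xi_i=0$ and $\|\boldsymbol\xi_i\|\le c$, where $c>0$. Then for every $\varepsilon>0$, their sum $\mathbf S$ satisfies*

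$$P\{\|\mathbf S\|>l\varepsilon\}\le2\exp\left(-\frac{l\varepsilon^2}{2c^2}\right).$$

**Proof.** Let $t=\varepsilon/c^2$. The function $\psi(a)=\cosh(t\sqrt a)=\sum_{k\ge0}t^{2k}a^k/(2k)!$ is increasing and convex on $[0,\infty)$.

Fix a vector $\mathbf s$, and put $r=\|\mathbf s\|$ and

$$T=r^2+2\langle\mathbf s,\boldsymbol\xi_i\rangle+c^2\ \ge\ \|\mathbf s+\boldsymbol\xi_i\|^2 .$$

The variable $T$ lies in $[(r-c)^2,(r+c)^2]$, and its mean $r^2+c^2$ is the midpoint of this interval. Bounding $\psi$ by its chord over the interval gives

$$E\cosh(t\|\mathbf s+\boldsymbol\xi_i\|)\le E\psi(T)\le\frac{\cosh(t(r-c))+\cosh(t(r+c))}{2}=\cosh(tr)\cosh(tc).\tag{1}$$

By independence, (1) applies conditionally with $\mathbf s=\boldsymbol\xi_1+\cdots+\boldsymbol\xi_{i-1}$. Using it for $i=l,\ldots,1$, and then using $(2k)!\ge2^kk!$, we obtain

$$E\cosh(t\|\mathbf S\|)\le(\cosh(tc))^l\le e^{lt^2c^2/2}.$$

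Since $\cosh a\ge e^a/2$, Markov's inequality yields

$$P\{\|\mathbf S\|>l\varepsilon\}\le2e^{lt^2c^2/2-tl\varepsilon}=2e^{-l\varepsilon^2/(2c^2)}.\qquad\square$$

#### 3.1.3. Theorems

We begin with fixed hidden parameters.

**Theorem 1.** *For every $\theta^L$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in F_C(\theta^L)$ satisfy*

$$\left|E_{\mu_{\mathbf Z}}(f)-\hat E_{\mathbf Z^l}(f)\right|\le2Q^2\sqrt{\frac{\ln(2/\delta)}{l}}.\tag{2}$$

**Proof.** For $f\in F_C(\theta^L)$ with output weights $\boldsymbol\beta$, define

$$\mathbf u_i=\frac1{\sqrt Q}\begin{bmatrix}\sqrt{C/L}\;\boldsymbol\phi(\mathbf X_i)\\ Y_i/\sqrt D\end{bmatrix},\qquad \mathbf v=\frac1{\sqrt Q}\begin{bmatrix}\boldsymbol\beta/\sqrt{CL}\\ -\sqrt D\end{bmatrix}.$$

Both vectors have squared norm at most $(C+D)/Q=1$, and $f(\mathbf X_i)-Y_i=Q\,\mathbf u_i^T\mathbf v$.

Let $\mathbf M=E[\mathbf u_1\mathbf u_1^T]$, $\boldsymbol\xi_i=\mathbf M-\mathbf u_i\mathbf u_i^T$ and $\mathbf S=\sum_{i=1}^l\boldsymbol\xi_i$. These matrices do not depend on $f$. By the Cauchy–Schwarz inequality, every $f\in F_C(\theta^L)$ satisfies

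$$\left|E_{\mu_{\mathbf Z}}(f)-\hat E_{\mathbf Z^l}(f)\right|=\frac{Q^2}{l}\left|\mathbf v^T\mathbf S\mathbf v\right|\le\frac{Q^2}{l}\|\mathbf S\|_F.\tag{3}$$

The $\boldsymbol\xi_i$ are independent with mean zero. The matrix $\mathbf M$ is positive semidefinite and $\|\mathbf M\|_F\le E\|\mathbf u_1\|^2\le1$, so

$$\|\boldsymbol\xi_i\|_F^2=\|\mathbf M\|_F^2-2\mathbf u_i^T\mathbf M\mathbf u_i+\|\mathbf u_i\|^4\le2.\tag{4}$$

Lemma 1 with $c=\sqrt2$ and $\varepsilon=2\sqrt{\ln(2/\delta)/l}$ gives $P\{\|\mathbf S\|_F>l\varepsilon\}\le\delta$. Together with (3), this proves (2). $\square$

The oscillation bound follows directly.

**Theorem 2** (Wang, Wang and Ji [3, Theorem 2]). *Let $\delta$, $\delta^\star$ and $\delta+\delta^\star$ belong to $(0,1)$. With probability at least $1-\delta-\delta^\star$ over $(\boldsymbol\Theta^L,\mathbf Z^l)$, all $f\in F_C(\boldsymbol\Theta^L)$ satisfy*

$$E_{\mu_{\mathbf Z}}(f)\le\hat E_{\mathbf Z^l}(f)+\frac{8Q}{\sqrt l}\left(D+C\sqrt{\hat\kappa(\mathbf X^l)+\sqrt{\frac2L\ln\frac{l}{\delta^\star}}}\right)+3Q^2\sqrt{\frac{\ln(2/\delta)}{2l}}.\tag{5}$$

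**Proof.** The hidden parameters are independent of the data, so Theorem 1 applies conditionally on $\boldsymbol\Theta^L$. Averaging over $\boldsymbol\Theta^L$ shows that, with probability at least $1-\delta$, (2) holds for all $f\in F_C(\boldsymbol\Theta^L)$. The middle term on the right of (5) is nonnegative and $2<3/\sqrt2$, so (2) implies (5). $\square$

### 3.2. The role of the number of hidden nodes

The proof shows that the middle term of (5) and the probability loss $\delta^\star$ can both be deleted. The hidden layer enters only through $\|\boldsymbol\phi(\mathbf x)\|^2\le L$, and Lemma 1 does not involve the dimension. Once $C$ is fixed, the gap between risk and empirical risk therefore obeys the same bound for every number of hidden nodes and every distribution $\mu_{\boldsymbol\Theta}$. As in (5), the empirical risk itself may still depend on the hidden layer.

The argument also covers infinitely many hidden nodes, the case tested experimentally in [3]. In the separable Hilbert space $\mathcal H$ of square-integrable functions for $\mu_{\boldsymbol\Theta}$, the function $G(\mathbf x,\cdot)$ has norm at most 1. Make three substitutions in the proof of Theorem 1:

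- replace $\boldsymbol\phi(\mathbf x)/\sqrt L$ by $G(\mathbf x,\cdot)$;
- replace $\boldsymbol\beta/\sqrt L$ by an element $g\in\mathcal H$ of norm at most $C$;
- replace matrices by Hilbert–Schmidt operators on $\mathcal H\oplus\mathbf R$.

The proof of Lemma 1 is valid without change in a separable Hilbert space. Hence, with probability at least $1-\delta$, (2) holds for all functions $f(\mathbf x)=\langle G(\mathbf x,\cdot),g\rangle_{\mathcal H}$ with $\|g\|_{\mathcal H}\le C$. These functions form the ball of radius $C$ in the reproducing kernel Hilbert space of $\kappa$.

### 3.3. Comparison with earlier arguments

The lemmas quoted in [3] rest on McDiarmid's inequality, symmetrization, the contraction principle, the Rademacher estimate for a kernel class, and Hoeffding's inequality. The proof there also takes a union bound over the training inputs, and a second one over the two sources of randomness. Its kernel concentration step can be avoided, but a Rademacher proof still needs the first four tools. Section 3.1 uses none of those four and no union bound. Its entire probabilistic content is Lemma 1, whose proof is about as long as that of the scalar Hoeffding inequality alone.

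The closest earlier argument is the expansion in [5, Section 4.4]. It estimates separately the expected errors in the empirical means of $\boldsymbol\phi\boldsymbol\phi^T$, $Y\boldsymbol\phi$ and $Y^2$, and relies on McDiarmid's inequality to reach high probability. Here the three means are blocks of one matrix, and its tail is bounded directly.

Two details make this single estimate strong enough to imply (5).

1. The weights in $\mathbf u_i$ and $\mathbf v$ produce exactly the factor $Q^2$. Appending $Y_i$ to $\boldsymbol\phi(\mathbf X_i)/\sqrt L$ and $-1$ to $\boldsymbol\beta/\sqrt L$ without weights would produce $(1+C^2)(1+D^2)=Q^2+(1-CD)^2$.
2. Positivity in (4) gives $c=\sqrt2$, whereas the triangle inequality gives only $c=2$. This lowers the constant in (2) from $2\sqrt2$ to $2$, which is below the constant $3/\sqrt2$ in the last term of (5).

## 4. Numerical comparison

Table 1 evaluates the two bounds on $E_{\mu_{\mathbf Z}}(f)-\hat E_{\mathbf Z^l}(f)$ in the setting of [3, Fig. 1]. The parameters are $C=D=1$, $l=5000$ and $\delta=\delta^\star=0.025$, and $\hat\kappa$ is replaced by its upper bound 1. The entries are values of the formulas and involve no data.

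**Table 1.** Bounds on the generalization gap.

| Bound | Confidence | $L=10$ | $L=100$ | $L=1000$ | $L\to\infty$ |
|---|---|---|---|---|---|
| Original bound (5) | 95% | 0.840 | 0.754 | 0.721 | 0.704 |
| Bound (2) | 97.5% | 0.237 | 0.237 | 0.237 | 0.237 |

## 5. Conclusions

The oscillation bound of Wang, Wang and Ji follows from the concentration of one second moment matrix, which needs only convexity and Markov's inequality. The proof recovers their theorem at full strength. It also gives a smaller, two-sided bound that involves neither the ELM kernel nor the number of hidden nodes, and that remains valid for an infinite hidden layer.

## References

[1] G.-B. Huang, Q.-Y. Zhu, C.-K. Siew, Extreme learning machine: theory and applications, Neurocomputing 70 (2006) 489–501.

[2] G.-B. Huang, D.H. Wang, Y. Lan, Extreme learning machines: a survey, Int. J. Mach. Learn. Cybern. 2 (2) (2011) 107–122.

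[3] D. Wang, P. Wang, Y. Ji, An oscillation bound of the generalization performance of extreme learning machine and corresponding analysis, Neurocomputing (2014), doi:10.1016/j.neucom.2014.10.006.

[4] J. Shawe-Taylor, N. Cristianini, Kernel Methods for Pattern Analysis, Cambridge University Press, 2004.

[5] F. Bach, Learning Theory from First Principles, MIT Press, 2024.

[6] J. Shawe-Taylor, C.K.I. Williams, N. Cristianini, J. Kandola, On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA, IEEE Trans. Inf. Theory 51 (7) (2005) 2510–2522.

[7] L. Rosasco, M. Belkin, E. De Vito, On learning with integral operators, J. Mach. Learn. Res. 11 (2010) 905–934.

[8] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (4) (1994) 1679–1706.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13–30.

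[10] T. Juškevičius, M. Šileikis, Concentration inequalities for vector-valued martingales, arXiv:2610.31449, 2026.
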